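\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Cb}{\bar C}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Assume}{Assumption}
\newtheorem{Lem}{Lemma}

\title{Rate--Optimal Mixture Proportion Estimation\\ from Out--of--Bag Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In positive--unlabeled (PU) learning, the mixture proportion can be estimated from the scores of a classifier trained to separate the two samples. \citet{LL} proved consistency of this approach when the classifier is trained on independent data, converges at a known polynomial rate, and targets a score with a bounded density. We remove all three conditions. Our estimator uses only the out--of--bag probabilities of one bagged ensemble, such as a Random Forest, fitted to the whole sample. For every base learner and every pair of distributions, it is a finite--sample lower confidence bound and satisfies an oracle inequality. It is consistent whenever the ensemble is. With a bounded density and a classifier error $n^{-\tau}$, $\tau<1/2$, its rate is optimal at every distribution, even among score--based confidence bounds that have an independent training sample. With a perfect classifier and margin exponent $\gamma$, the optimal rate for out--of--bag confidence bounds is $n^{-1/\max(4,3+\gamma)}$ up to logarithms. The estimator attains it without knowing $\gamma$.
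\end{abstract}

\section{Introduction}

Suppose we observe independent samples
\begin{equation}\label{eq:model}
X_1,\ldots,X_n\sim F=\alpha F_0+(1-\alpha)F_1,\qquad X_{L,1},\ldots,X_{L,m}\sim F_1,
\end{equation}
called the unlabeled set $U$ and the positive set $P$. Mixture proportion estimation (MPE) asks for $\alpha_0$, the smallest $\alpha$ for which \eqref{eq:model} holds with some $F_0$.

\citet{BLS} gave a universally consistent estimator based on optimization over VC classes and showed that convergence can be arbitrarily slow. Rates are known under an anchor set condition \citep{Scott}, kernel separability \citep{RST} and H\"older smoothness \citep{RK}. A more flexible strategy trains a classifier on $P$ versus $U$ and solves a one--dimensional problem on its scores \citep{Scott,Jain}. \citet{LL} adapted the methods of \citet{PS} and \citet{Storey} in this way. Their Theorems 3 and 4 show that the resulting estimators, C-PS and C-ROC, are consistent under three conditions:
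\begin{enumerate}
\item[(L1)] the classifier is trained on a separate, independent sample;
\item[(L2)] its $L^1$ error is $O(n^{-\tau})$, with $\tau>0$ entering the tuning of the estimator;
\item[(L3)] the true class probability has a bounded density under $F$ and $F_1$.
\end{enumerate}
The closest later results are the finite--sample bounds of \citet{Garg} for Best Bin Estimation (BBE) and of \citet{NS}. Both treat the classifier as fixed and apply it to held--out data.

The implementation of \citet{LL} does not satisfy (L1). It fits one Random Forest \citep{Breiman} to all the data and uses the out--of--bag (OOB) probabilities. Each of these depends on the whole sample, and MPE relies on their extreme upper tail. Permutation tests based on OOB predictions \citep{HMN} address only the hypothesis $\alpha_0=0$. We know of no earlier guarantee for estimating $\alpha_0$ from OOB scores.

Here we construct an estimator, C-OOB, that needs none of (L1)--(L3). We bound its error for an arbitrary base learner and show that the bound is sharp up to logarithms. We also show that neither the ranks of OOB scores nor the leave--one--out scores of a general learner are enough for consistency.

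Section \ref{sec:proc} defines the estimator. Section \ref{sec:dim} gives a localized deviation inequality for OOB scores. Section \ref{sec:est} contains the main result, Theorem \ref{thm:main}, and the lower bounds. Section \ref{sec:conc} concludes. Theorems are proved in Appendix \ref{sec:proofs} and lemmas in Appendix \ref{sec:lemmas}.

\section{Background and Proposed Procedure}\label{sec:proc}

\subsection{Identifiability of $\alpha_0$}

Let $f,f_1$ be densities of $F,F_1$ with respect to a common measure, and write $Qg=\int g\,dQ$. Fix $\pi\in(0,1)$ and set
\[
M=\pi F_1+(1-\pi)F,\qquad C=\frac{\pi f_1}{\pi f_1+(1-\pi)f},\qquad t^*=\operatorname{ess\,sup}_M C .
\]
An unweighted classifier targets $C$ with $\pi=m/(m+n)$. Class weights give other values of $\pi$, and we assume no relation among $\pi$, $m$ and $n$. We have
\begin{equation}\label{eq:dens}
\pi\,dF_1=C\,dM,\qquad (1-\pi)\,dF=(1-C)\,dM .
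\end{equation}
In particular $t^*\ge MC=\pi$. By \eqref{eq:dens}, $F-(1-\alpha)F_1$ is a nonnegative measure exactly when $\pi(1-t^*)\ge(1-\alpha)(1-\pi)t^*$. Hence
\begin{equation}\label{eq:Phi}
\alpha_0=\Phi(t^*),\qquad \Phi(t)=\frac{t-\pi}{(1-\pi)t},\qquad
\frac{\pi}{1-\pi}\le\Phi'\le\frac1{\pi(1-\pi)}\ \text{ on }[\pi,1].
\end{equation}
This is a form of the known reduction to one dimension \citep{Jain,LL}. We measure the difficulty of a problem by
\[
\omega(u)=\min\{x\ge0: M(C\ge t^*-x)\ge u\},\qquad 0<u\le1,
\]
the distance below $t^*$ at which mass $u$ has accumulated. For every $(F,F_1)$, $\omega(u)\to0$ as $u\to0$.

\subsection{Bagging and Out--of--Bag Scores}

Pool the data as $Z=(Z_1,\ldots,Z_N)$, $N=m+n$, and let $P$ and $U$ also denote the two index sets. A random seed $\Theta$, independent of $Z$, determines a bag $J\subset\{1,\ldots,N\}$. A \emph{base learner} is any measurable function $T(x)=T(x;Z,\Theta)\in[0,1]$ that depends on $Z$ only through $(Z_j)_{j\in J}$. With $\E_\Theta$ denoting the average over the seed, put
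\[
\Cb(x)=\E_\Theta T(x),\qquad \Cb_{-i}(x)=\E_\Theta[T(x)\mid i\notin J],\qquad
\epsilon_r=\|\Cb-C\|_{L^r(M)} .
\]
Given $B$ independent seeds, the OOB score $S_i$ is the average of $T(Z_i)$ over the seeds whose bag omits $i$. If there are none, $S_i=1/2$. We allow $B=\infty$, meaning $S_i=\Cb_{-i}(Z_i)$. By Jensen's inequality, $\E\epsilon_1$ is at most the expected $L^1$ error of the ensemble of size $B$.

\subsection{Workflow for $\alpha_0$ Estimation}

Let $\nu=\min(m,n,B)\ge3$ and $\ell=\log\nu$. For a confidence parameter $\delta\in(0,1]$, with default value $1/\ell$, define
\[
\zeta=\frac{\ell^7}{\nu\delta^2},\qquad \mathcal H=\{h=2^{-j}: j=1,2,\ldots,\ h^4\ge\zeta\}.
\]
For $t\in[\pi,1]$ and $h\in\mathcal H$ we use the soft threshold
\[
\phi_{t,h}(s)=\min\{1,\nu^{(s-a)/h}\},\qquad a=h\lceil t/h\rceil+6h .
\]
\begin{itemize}
\item \textbf{Step 1.} Fit the ensemble to $P$ versus $U$ and record $S_1,\ldots,S_N$.
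\item \textbf{Step 2.} Reject a candidate value $t\in[\pi,1]$ of $t^*$ if, for some $h\in\mathcal H$,
\begin{equation}\label{eq:test}
\widehat\Lambda_{t,h}:=\frac{\pi(1-t-2h)}{m}\sum_{i\in P}\phi_{t,h}(S_i)
-\frac{(1-\pi)(t+2h)}{n}\sum_{i\in U}\phi_{t,h}(S_i)>2s_h,\qquad s_h=\frac{\zeta}{h^2}.
\end{equation}
\item \textbf{Step 3.} Let $\widehat t$ be the infimum of the values not rejected. Return $\widehat\alpha_0=\Phi(\widehat t)$.
\end{itemize}
The value $t=1$ is never rejected, so $\widehat t$ is well defined. Test \eqref{eq:test} asks whether the observations scored above $t$ contain a weighted share of positives clearly larger than $t$. The threshold is tied to the value being tested. As a result, the analysis involves only $O(\ell)$ nonrandom thresholds, located near $t^*$.

\section{Dimension Reduction via a Bagged Classifier}\label{sec:dim}

Our only standing assumption concerns the resampling scheme, which the user chooses.

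\begin{Assume}\label{ass:bag}
There is $\rho<1$ such that $p_j:=\Pr(j\in J)\le\rho$ for all $j$, and $\Pr(A\subset J)\le\prod_{j\in A}p_j$ for every index set $A$.
\end{Assume}

By negative association \citep{JP,DR}, this holds with $\rho=3/4$ for the ordinary bootstrap and for the bootstrap stratified by sample. It also holds for subsampling a fraction at most $\rho$ of the data. Setting (L1) is a special case: condition on the training sample and take $J=\emptyset$, $B=\infty$. Throughout, $K$ denotes a constant that depends only on $\rho$ and may change from line to line.

\begin{Thm}\label{thm:dev}
Let Assumption \ref{ass:bag} hold, and let $(I,Q)$ be $(P,F_1)$ or $(U,F)$. For $a\in\mathbb R$ and $b\in(0,1]$ put
\[
\phi(s)=\min\{1,e^{(s-a)/b}\},\qquad \widehat v=\frac1{|I|}\sum_{i\in I}\phi(S_i),\qquad v=Q\phi(\Cb).
\]
Then for every base learner and every $u\ge1/\nu$,
\[
\E\big[|\widehat v-v|\ind{v\le u}\big]\le
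K\left(\ell\sqrt{\frac{u}{\nu b}}+\frac{u}{b\sqrt\nu}+\frac{\ell^2}{\nu b}+\frac1{\nu b^2}\right).
\]
\end{Thm}

The proof is in Section \ref{prf:dev}. This result takes the place of Theorem 2 of \citet{LL}. Two features matter for MPE. The bound shrinks with the random mass $v$ above the threshold. Also, its first term has the factor $b^{-1/2}$, although $\phi$ has Lipschitz constant $b^{-1}$.

The proof borrows four tools. The first is the stability of bagging, due to \citet{SBW}. The second is a variance calculation for deleted estimates in the tradition of \citet{DW} and \citet{Bayle}. The third is the damping of high--order Hoeffding components by resampling; see for instance \citet{Su}. The fourth is the use of Markov's polynomial inequality to bound a discrete Laplacian, as in \citet{EI}. The additional step is Lemma \ref{lem:energy}. It caps the mass of $\phi(\Cb)$ by a random shift and turns the Laplacian bound into a localized variance bound.

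\section{Estimation of $\alpha_0$}\label{sec:est}

\subsection{C-OOB}

\begin{Thm}\label{thm:main}
Let Assumption \ref{ass:bag} hold. For every $(F,F_1)$ and every base learner, with probability at least $1-K\delta$,
\begin{equation}\label{eq:oracle}
0\le\alpha_0-\widehat\alpha_0\le\frac{64}{\pi(1-\pi)}
\inf_{0<u\le1,\ 1\le r<\infty}\left\{\omega(u)+\frac{\epsilon_r}{u^{1/r}}+\Big(\frac\zeta u\Big)^{1/3}+\zeta^{1/4}\right\}.
\end{equation}
\end{Thm}

The proof is in Section \ref{prf:main}. The left inequality says that $\widehat\alpha_0$ is a lower confidence bound however poor the learner is. To state some consequences, define
\[
\Omega(\epsilon)=\inf_{0<u\le1}\{\omega(u)+\epsilon/u\}.
\]

\begin{Cor}\label{cor:upper}
Let Assumption \ref{ass:bag} hold with fixed $\rho$, and take $\delta=1/\ell$, so that $\zeta=\ell^9/\nu$.
\begin{enumerate}
\item[(a)] If $\min(m,n,B)\to\infty$ and $\epsilon_1\xrightarrow{p}0$, then $\widehat\alpha_0\xrightarrow{p}\alpha_0$.
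\item[(b)] Suppose the margin condition $\omega(u)\le c_0u^{1/\gamma}$ holds for all $u$, where $\gamma>0$. On the event \eqref{eq:oracle}, for all $r\ge1$,
\[
\alpha_0-\widehat\alpha_0\le\frac{64(c_0+2)}{\pi(1-\pi)}\left\{\epsilon_r^{\,r/(r+\gamma)}+\zeta^{1/\max(4,3+\gamma)}\right\}.
\]
\item[(c)] Suppose (L3) holds, $\E\epsilon_1=O(n^{-\tau})$ for an unknown $\tau\in(0,1/2)$, and $n=O(\nu)$. Then $|\widehat\alpha_0-\alpha_0|=O_P(\Omega(n^{-\tau}))$.
\end{enumerate}
\end{Cor}

Part (a) gives the conclusion of \citet{LL} without (L1) or (L3), and with (L2) reduced to plain consistency. The sample sizes may be arbitrarily unbalanced. The corollary is proved in Section \ref{prf:cor}.

\subsubsection{Connection with Best Bin Estimation}\label{sec:bbe}

Choosing a region by comparing confidence bounds is an idea of \citet{BLS}, also used by \citet{RK} and \citet{Garg}. For a fixed classifier whose best top bin has $F_1$--mass $u$, Theorem 1 of \citet{Garg} has a sampling error of order $1/(u\sqrt\nu)$. Up to logarithms, the last two terms of \eqref{eq:oracle} are smaller than this when $u<\nu^{-1/4}$, even though no data are held out.

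For larger $u$, held--out data do help. Under (L1), run Steps 2 and 3 with $\zeta=\ell/(\nu\delta)$, $s_h=\zeta/h$ and all dyadic $h\in[\sqrt\zeta,1/2]$. Then \eqref{eq:oracle} holds with its last two terms replaced by $(\zeta/u)^{1/2}$, as we check at the end of Section \ref{prf:main}. Theorem \ref{thm:lower} shows that OOB scores cannot achieve this.

\subsection{Lower Bounds}

In the rest of this section an \emph{estimator} is a function of $(S_1,\ldots,S_N)$, with $P$ and $U$ known. It is \emph{valid} if $\Pr(\widetilde\alpha>\alpha_0)\le1/3$ for every $(F,F_1)$ and every base learner. C-OOB is valid once $K\delta\le1/3$.

\begin{Thm}\label{thm:inst}
Let $(F,F_1)$ be any pair for which the law of $C$ under $M$ has no atoms, and let $0<\epsilon\le t^*-\pi$. There is a nonrandom classifier with $\epsilon_1=\epsilon$ for which every valid estimator satisfies
\[
\Pr\left(\alpha_0-\widetilde\alpha\ge\frac{\pi}{4(1-\pi)}\,\Omega(\epsilon)\right)\ge\frac23 .
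\]
\end{Thm}

The proof is in Section \ref{prf:inst}. The rate in Corollary \ref{cor:upper}(c) is therefore optimal at every distribution satisfying (L3). The proof uses only nonrandom classifiers, so the same lower bound applies under (L1). In this regime an independent training sample cannot improve the worst--case rate.

The next result shows that the remaining two terms of \eqref{eq:oracle} are also needed.

\begin{Thm}\label{thm:lower}
Let $m=n$, $\pi=1/2$ and $B=\infty$, and use the ordinary bootstrap. There are absolute constants $c>0$ and $c'\ge1$ with the following property. Let $1/n\le u\le1/4$ and $\theta=c\max\{(nu)^{-1/3},n^{-1/4}\}$. For every estimator $\widetilde\alpha$, at least one of the following holds.
\begin{enumerate}
\item[(i)] There are $F=F_1$ and a base learner with $\epsilon_1\le c'\theta\sqrt u$ such that $\Pr(\widetilde\alpha\ge\alpha_0+\theta/4)\ge2/5$.
\item[(ii)] There is a pair $(F,F_1)$ with $\omega(u)=0$ and $\omega(1)\le\theta$ such that, for the perfect learner $T=C$, $\Pr(\widetilde\alpha\le\alpha_0-\theta/4)\ge1/2$.
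\end{enumerate}
\end{Thm}

\begin{Cor}\label{cor:lower}
Consider the setting of Theorem \ref{thm:lower}.
\begin{enumerate}
\item[(a)] Let $K_0\ge1$ and let $\varrho$ be non--increasing. Suppose that for each $v\in(0,1]$, each $(F,F_1)$ and each base learner, $|\widetilde\alpha-\alpha_0|\le K_0\{\omega(v)+\epsilon_1/v\}+\varrho(v)$ with probability at least $2/3$. Then
\[
\varrho(u)\ge\frac c8\max\{(nu)^{-1/3},n^{-1/4}\}\qquad\text{for }1/n\le u\le(8c'K_0)^{-2}.
\]
\item[(b)] Let $\gamma>0$ and let $n$ be large. For every valid estimator there is a pair with $\omega(v)\le v^{1/\gamma}$ for all $v$ such that, with $T=C$, $\alpha_0-\widetilde\alpha\ge(c/4)\,n^{-1/\max(4,3+\gamma)}$ with probability at least $1/2$.
\end{enumerate}
\end{Cor}

Both statements are proved in Section \ref{prf:lower}. Part (b) matches Corollary \ref{cor:upper}(b) up to logarithms for every $\gamma$.

\subsection{Ranks and Leave--One--Out Scores}

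C-PS and BBE depend on the scores only through their ranks. C-OOB uses their values, and its analysis uses bagging. Neither feature can simply be dropped.

\begin{Thm}\label{thm:imposs}
Let $m=n\to\infty$ and $\pi=1/2$.
\begin{enumerate}
\item[(a)] Use the ordinary bootstrap with $B=\infty$. No estimator based on the ranks of the OOB scores is consistent for all $(F,F_1)$ and all base learners with $\epsilon_1\le n^{-1/2}$.
\item[(b)] Let $S_i$ instead be the prediction at $Z_i$ of an arbitrary learner refitted without $Z_i$. No estimator is consistent for all $(F,F_1)$ and all learners whose full and leave--one--out fits converge to $C$ in $L^1(M)$, uniformly in $i$.
\end{enumerate}
\end{Thm}

The proof, in Section \ref{prf:imposs}, uses the fact that omitting an observation changes the class counts. This is a known source of bias in cross--validation \citep{Parker}. The examples violate (L3), so they do not contradict \citet{LL}.

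\section{Conclusion}\label{sec:conc}

The OOB probabilities of any consistent bagged classifier suffice to estimate $\alpha_0$, and \eqref{eq:oracle} gives the attainable worst--case accuracy up to logarithms. We have not optimized the constants or the power of $\ell$. As stated, C-OOB is very conservative at realistic sample sizes, and a practical calibration remains open. The lower bounds concern procedures that see only the scores, and they do not address the dependence on finite $B$. The learner that forces the cube--root term uses the indices of the observations in its bag. We do not know whether that term is needed for permutation--invariant learners.

\clearpage
\begin{center}{\Large\bf Technical Notes}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Theorems}\label{sec:proofs}

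Let $Z'$ be a copy of $Z$, independent of $Z$ and the seeds. Let $Z^{(j)}$ be $Z$ with $Z_j$ replaced by $Z_j'$. A superscript $(j)$ means that a quantity is computed from $Z^{(j)}$. Write $\E_j$ for integration over $Z_j$ alone, and put
\[
\mathcal L=\sum_{j=1}^N(\mathrm{Id}-\E_j),\qquad \Delta_i=\Cb_{-i}-\Cb .
\]

\subsection{Proof of Theorem \ref{thm:dev}}\label{prf:dev}

Let $k=|I|\ge\nu$. Define
\begin{equation}\label{eq:cap}
\sigma=\min\{y\ge0:Q\phi(\Cb-y)\le4u\},\qquad w=\phi(\Cb-\sigma),\qquad
H_j=Q\big(\sqrt w-\sqrt{w^{(j)}}\big)^2,
\end{equation}
and $H=\sum_{j=1}^NH_j$. The map $y\mapsto Q\phi(\Cb-y)$ is continuous and decreases to zero. So $Qw\le4u$, with equality if $\sigma>0$. Since $0\le w\le1$, we also have $Q(w-w^{(j)})^2\le4H_j$. Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:H}
\E H\le K\ell^2u/b .
\end{equation}
For $i\in I$ put
\[
W_i=w^{(i)}(Z_i),\qquad \xi_i=W_i-Qw^{(i)},\qquad z_i=|S_i-\Cb^{(i)}(Z_i)|/b .
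\]
Note that $Z_i$ has law $Q$ and is independent of $Z^{(i)}$.

\medskip\noindent\textbf{Part 1: Decomposition.}
If $\sigma^{(i)}=0$, then $W_i=\phi(\Cb^{(i)}(Z_i))$ and
\[
|\phi(S_i)-W_i|\le2z_iW_i+z_i^2 .
\]
For $z_i\le1$ this holds because $\log\phi$ is $b^{-1}$--Lipschitz and $e^{z_i}-1\le2z_i$. For $z_i>1$ it holds because the left side is at most one.

On the event $\{v\le u\}$ we have $\sigma=0$ and $Qw=v$. If in addition $\sigma^{(i)}>0$, the triangle inequality in $L^2(Q)$ gives $\sqrt{H_i}\ge2\sqrt u-\sqrt u$. There are thus at most $H/u$ such indices. Also $k^{-1}\sum_{i\in I}|Qw^{(i)}-Qw|\le2\sqrt{H/k}$ by Cauchy--Schwarz. So on $\{v\le u\}$,
\begin{equation}\label{eq:decomp}
|\widehat v-v|\le\frac1k\sum_{i\in I}(2z_iW_i+z_i^2)+\Big|\frac1k\sum_{i\in I}\xi_i\Big|+\frac{H}{uk}+2\sqrt{\frac Hk}.
\end{equation}
We bound the unconditional expectation of the right side. By \eqref{eq:H}, the last two terms contribute at most $K\ell^2/(\nu b)+K\ell\sqrt{u/(\nu b)}$.

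\medskip\noindent\textbf{Part 2: The first term.}
We have $bz_i\le A_i+D_i$, where $A_i=|S_i-\Cb_{-i}(Z_i)|$ and $D_i=|\Cb_{-i}(Z_i)-\Cb^{(i)}(Z_i)|$. By Lemma \ref{lem:stab}, $\E[A_i^2\mid Z,Z']\le K/\nu$. Since $\E W_i\le4u$, this also gives $\E A_iW_i\le Ku/\sqrt\nu$.

The function $\Cb_{-i}$ is the same for $Z$ and $Z^{(i)}$, so $D_i=|\Delta_i^{(i)}(Z_i)|$. Because $Z^{(i)}$ has the law of $Z$, Lemma \ref{lem:stab} and Cauchy--Schwarz yield
\[
\sum_{i\in I}\E D_i^2=\E\,Q\Big(\sum_{i\in I}\Delta_i^2\Big)\le K,\qquad
\sum_{i\in I}\E D_iW_i=\E\,Q\Big(w\sum_{i\in I}|\Delta_i|\Big)\le Ku\sqrt k .
\]
The first term of \eqref{eq:decomp} therefore has expectation at most $Ku/(b\sqrt\nu)+K/(\nu b^2)$.

\medskip\noindent\textbf{Part 3: The second term.}
We have $\E_i\xi_i=0$ and $\E\xi_i^2\le4u$. For $i\ne j$, the three products $(\E_j\xi_i)\xi_j$, $\xi_i(\E_i\xi_j)$ and $(\E_j\xi_i)(\E_i\xi_j)$ have mean zero. To see this, apply $\E_j$ to the first and $\E_i$ to the other two. Hence
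\[
\E\xi_i\xi_j=\E\big[(\xi_i-\E_j\xi_i)(\xi_j-\E_i\xi_j)\big]\le\tfrac12\E(\xi_i-\E_j\xi_i)^2+\tfrac12\E(\xi_j-\E_i\xi_j)^2 .
\]
Now $\xi_i-\E_j\xi_i=g(Z_i)-Qg$, where the function $g=w^{(i)}-\E_jw^{(i)}$ is independent of $Z_i$. Thus
\[
\E(\xi_i-\E_j\xi_i)^2\le\E\,Q(w-\E_jw)^2=\tfrac12\E\,Q(w-w^{(j)})^2\le2\E H_j .
\]
Summing, $\E(\sum_{i\in I}\xi_i)^2\le4uk+2k\,\E H\le Kk\ell^2u/b$. The second term of \eqref{eq:decomp} has expectation at most $K\ell\sqrt{u/(\nu b)}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{prf:main}

Consider the functions $\phi_{t,h}$ with $h\in\mathcal H$ and $t\in[t^*-32h,t^*]\cap[\pi,1]$. They form a nonrandom family with at most $34|\mathcal H|\le34\ell$ members. Apply Lemma \ref{lem:prob} to each member and to both samples. With probability at least $1-K\delta$, the bound $|\widehat v-v|\le hv+s_h$ holds for all of them. We work on this event.

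For such a pair $(t,h)$ write $\phi=\phi_{t,h}$. By \eqref{eq:dens},
\[
\Lambda(y):=\pi(1-y)F_1\phi(\Cb)-(1-\pi)yF\phi(\Cb)=\int\phi(\Cb)(C-y)\,dM .
\]
Both $|1-t-2h|$ and $t+2h$ are at most 2. So $|\widehat\Lambda_{t,h}-\Lambda(t+2h)|\le2hM\phi(\Cb)+2s_h$, that is,
\begin{equation}\label{eq:sand}
\Lambda(t+4h)-2s_h\le\widehat\Lambda_{t,h}\le\Lambda(t)+2s_h .
\end{equation}

\medskip\noindent\textbf{Part 1: $t^*$ is not rejected.}
Since $C\le t^*$ almost everywhere, $\Lambda(t^*)\le0$ at every scale. By \eqref{eq:sand}, $t^*$ is not rejected. Hence $\widehat t\le t^*$.

\medskip\noindent\textbf{Part 2: Values far below $t^*$ are rejected.}
Fix $u$ and $r$, and let $R$ be the expression in braces in \eqref{eq:oracle}. Take $t\ge\pi$ with $D:=t^*-t>64R$. Let $h$ be the power of two in $(D/32,D/16]$. Then $h>2R$, so $h\in\mathcal H$ and \eqref{eq:sand} applies. The threshold of $\phi$ satisfies $t+6h\le a<t+7h$. With $e=|\Cb-C|$, we claim that pointwise
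\begin{equation}\label{eq:point}
\phi(\Cb)(C-t-4h)\ge4h\ind{C\ge t+8h}-4e\ind{e>h}-1/\nu .
\end{equation}
\begin{itemize}
\item Suppose $C\ge t+8h$. If $e\le h$, then $\phi(\Cb)=1$ and the left side is at least $4h$. If $e>h$, the left side is nonnegative and the right side is negative.
\item Suppose $t+4h\le C<t+8h$. The left side is nonnegative and the right side is negative.
\item Suppose $C<t+4h$, and note that $t+4h\le1$. If $\Cb\le t+5h$, then $\phi(\Cb)\le1/\nu$ and the left side is at least $-1/\nu$. Otherwise $e>h$ and $e>t+4h-C$, so the left side is at least $-e$.
\end{itemize}
Since $t+8h\le t^*-D/2\le t^*-\omega(u)$, we have $M(C\ge t+8h)\ge u$. Since $h>2\epsilon_ru^{-1/r}$,
\[
\int e\ind{e>h}\,dM\le h(\epsilon_r/h)^r\le hu/2 .
\]
Integrating \eqref{eq:point} gives $\Lambda(t+4h)\ge2hu-1/\nu$. Finally $1/\nu\le s_h$, and $h>2(\zeta/u)^{1/3}$ implies $hu>4s_h$. By \eqref{eq:sand}, $\widehat\Lambda_{t,h}>8s_h-s_h-2s_h>2s_h$, so $t$ is rejected.

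We have shown $t^*-64R\le\widehat t\le t^*$ for all $u$ and $r$, on a single event. The theorem follows from \eqref{eq:Phi}. \qed

\medskip\noindent\textbf{The held--out variant.}
Under (L1), conditionally on the classifier, $\widehat v$ has mean $v$ and variance at most $v/\nu$. With the parameters of Section \ref{sec:bbe}, $(hv+s_h)^2\ge4v\zeta$. Chebyshev's inequality gives $\Pr(|\widehat v-v|>hv+s_h)\le\delta/(4\ell)$, which replaces Lemma \ref{lem:prob}. The condition $h>2(\zeta/u)^{1/2}$ implies $h\ge\sqrt\zeta$ and $hu>4s_h$. The rest of the argument is unchanged.

\subsection{Proof of Corollary \ref{cor:upper}}\label{prf:cor}

(a) Take $r=1$ and fix $u$ with $\omega(u)$ as small as desired. The other terms of \eqref{eq:oracle} tend to zero in probability, and $\delta\to0$.

(b) The claim is trivial if $\zeta>1$. Otherwise take $u=\max\{\epsilon_r^{r\gamma/(r+\gamma)},\zeta^{\gamma/(3+\gamma)}\}$ in \eqref{eq:oracle}.

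(c) Let $\bar g\ge1$ bound the density of $C$ under $M$. Then $u\le\bar g\,\omega(u)$. Both $(\zeta/u)^{1/3}$ and $\zeta^{1/4}$ are weighted geometric means of $u$ and $\sqrt\zeta/u$, so each is at most $u+\sqrt\zeta/u$. The infimum in \eqref{eq:oracle} is therefore at most $3\bar g\,\Omega(\max\{\epsilon_1,\sqrt\zeta\})$. Here $\max\{\epsilon_1,\sqrt\zeta\}=O_P(n^{-\tau})$. The claim follows because $\Omega$ is non--decreasing and $\Omega(y\epsilon)\le y\,\Omega(\epsilon)$ for $y\ge1$. \qed

\subsection{Proof of Theorem \ref{thm:inst}}\label{prf:inst}

The map $t\mapsto\int_{C\ge t}(t^*-C)\,dM$ is continuous and runs from $t^*-\pi$ to $0$. Choose $\Gamma=\{C\ge t\}$ at which it equals $\epsilon$. Put $u=M(\Gamma)$ and $D=\epsilon/u$. The mean of $t^*-C$ on $\Gamma$ is $D$, so Markov's inequality gives $\omega(u/2)\le2D$. Hence $\Omega(\epsilon)\le4D$.

Let $T=t^*$ and $C'=t^*-D$ on $\Gamma$, and let $T=C'=C$ off $\Gamma$. Then $\|T-C\|_{L^1(M)}=\epsilon$. Since $MC'=\pi$, the pair $(M,C')$ defines distributions $(F',F_1')$ through \eqref{eq:dens}. They agree with $(F,F_1)$ off $\Gamma$ and give $\Gamma$ the same masses. As $T$ is constant on $\Gamma$, the scores have the same law in both problems.

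The essential supremum of $C'$ is $t^*-D$. By \eqref{eq:Phi}, the new problem has $\alpha_0'\le\alpha_0-\pi D/(1-\pi)$. Validity in that problem gives $\Pr(\widetilde\alpha\le\alpha_0')\ge2/3$. \qed

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:lower}}\label{prf:lower}

Let $F$ be uniform on $[0,1]$, and take $c\le1/2$, so that $\theta\le1/2$. The \emph{null problem} has $F_1=F$, so $\alpha_0=0$ and the true classifier is $1/2$. The \emph{alternative} has a density $f_1\in[1-\theta,1+\theta]$, specified below, with $f_1=1+\theta$ on $[0,u]$. Its learner is its true classifier $C=f_1/(1+f_1)$. This function takes values in $[1/3,3/5]$, within an interval of length at most $\theta$ containing $1/2$. So the alternative has $\omega(u)=0$, $\omega(1)\le\theta$ and $\alpha_0=\theta/(1+\theta)\ge\theta/2$.

We construct a mixture of learners for the null problem, each with $\epsilon_1\le c'\theta\sqrt u$. The law of the scores under this mixture will be within total variation $1/10$ of their law under the alternative. This suffices. If (ii) fails, then $\Pr(\widetilde\alpha>\theta/4)>1/2$ under the alternative. The same event has probability above $2/5$ under the mixture, and hence for one of its learners, which is (i). We use the functions $\chi_I$ of Lemma \ref{lem:plant}.

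\medskip\noindent\textbf{Case 1: $\theta=c(nu)^{-1/3}$.}
Let $f_1=1-\beta$ on $(u,1]$, where $\beta=\theta u/(1-u)\le4\theta u/3$. Then $C$ equals a constant $C_+$ on $[0,u]$ and a constant $C_-$ elsewhere. Form $I\subset P$ by including each index independently with probability $\beta$. This set is drawn once, independently of the data, and is shared by all bags. Define
\[
T(x)=C_+\quad(x\le u),\qquad T(x)=C_-+(C_+-C_-)\chi_I\quad(x>u).
\]
In the null problem, $S_i=C_+$ if $Z_i\le u$ or $i\in I$, and $S_i=C_-$ otherwise. After averaging over $I$, the scores are independent. They equal $C_+$ with probability $u$ on $U$ and with probability $u+(1-u)\beta=(1+\theta)u$ on $P$. This is exactly their law under the alternative.

Replace $I$ by $\emptyset$ when $|I|>10n\beta$, an event of probability at most $1/10$. Then
\[
|(C_+-C_-)\chi_I|\le c_1\theta\sqrt{10n\beta}\le c_1\sqrt{40c^3/3}\le1/3
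\]
for small $c$, so $T\in[0,1]$. Moreover $\epsilon_1\le\theta u+\beta+\theta c_1\sqrt{10\beta}\le c'\theta\sqrt u$.

\medskip\noindent\textbf{Case 2: $\theta=cn^{-1/4}$.}
Let $\psi$ interpolate $(0,1)$, $(1,1)$, $(2,-1)$, $(5/2,-1)$, $(7/2,0)$ linearly and vanish afterwards. It is 2--Lipschitz, bounded by one, and has integral zero. Put $f_1(x)=1+\theta\psi(x/u)$, and let $G$ be the quantile function of this density. The distribution function differs from the identity by at most $4\theta u$ and equals it on $[4u,1]$. The same is therefore true of $G$. Since $C$ is $(2\theta/u)$--Lipschitz, $|C\circ G-C|\le8\theta^2$. Define
\[
T=C+(C\circ G-C)\chi_P .
\]
The second term is at most $8c_1\theta^2\sqrt n=8c_1c^2\le1/3$ in absolute value for small $c$, so $T\in[0,1]$. In the null problem, $S_i=C(Z_i)$ on $U$ and $S_i=C(G(Z_i))$ on $P$. As $G(Z_i)$ has density $f_1$, the scores have exactly their law under the alternative. Finally $\Cb=1/2$ on $[4u,1]$, and $|\Cb-1/2|\le(1+c_1)\theta$ elsewhere. So $\epsilon_1\le4(1+c_1)\theta u$. This proves the theorem.

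\medskip\noindent\textbf{Corollary \ref{cor:lower}(a).}
In case (ii), take $v=u$ to get $\varrho(u)\ge\theta/4$. In case (i), $\omega\equiv0$, and $v=1$ gives $\theta/4\le K_0c'\theta\sqrt u+\varrho(1)\le\theta/8+\varrho(u)$.

\medskip\noindent\textbf{Corollary \ref{cor:lower}(b).}
Take $u=n^{-\gamma/\max(4,3+\gamma)}$, which lies in $[1/n,1/4]$ for large $n$. Then $\theta=cn^{-1/\max(4,3+\gamma)}\le u^{1/\gamma}$. Validity excludes (i). The pair in (ii) has $\omega(v)=0$ for $v\le u$ and $\omega(v)\le\theta\le v^{1/\gamma}$ for $v>u$. \qed

\subsection{Proof of Theorem \ref{thm:imposs}}\label{prf:imposs}

(a) Let $F=F_1$, so that $\alpha_0=0$, and take $T=1/2+\chi_P/(2c_1\sqrt n)$. By Lemma \ref{lem:plant}, $T\in[0,1]$, $\epsilon_1\le1/(2\sqrt n)$ and $S_i=1/2+\ind{i\in P}/(2c_1\sqrt n)$. If instead $F$ and $F_1$ are mutually singular and $T=C$, then $\alpha_0=1$ and $S_i=\ind{i\in P}$. The ranks, including ties, are the same in both problems.

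(b) Let $F$ be uniform on $[0,1]$. For $k\ge3$, let problem $k$ have $f_1=2$ on $[0,1/k]$ and $f_1=(k-2)/(k-1)$ elsewhere, so that $\alpha_0=1/2$. Let $C_k$ be its true classifier and $G_k$ the quantile function of $f_1$. When the learner always returns $C_k$, a consistent estimator converges to $1/2$ in problem $k$. The convergence persists along some sufficiently slowly growing sequence $k_n\to\infty$.

Now let $F_1=F$. Let the learner return $C_{k_n}\circ G_{k_n}$ if its training set has fewer positive than unlabeled points, and $C_{k_n}$ otherwise. Both functions converge in $L^1$ to the true classifier $1/2$. The leave--one--out scores have the same law as in problem $k_n$. So the estimator converges to $1/2$, while $\alpha_0=0$. \qed

\section{Lemmas}\label{sec:lemmas}

Assumption \ref{ass:bag} is in force throughout. The first lemma is a version of the stability bound of \citet{SBW}. We include a proof because our bags need not be exchangeable.

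\begin{Lem}\label{lem:stab}
For all $Z$ and $x$,
\[
\sum_{i=1}^N\Delta_i(x)^2\le\frac{\rho}{2(1-\rho)},\qquad
\E\big[(S_i-\Cb_{-i}(Z_i))^2\mid Z\big]\le\frac1{2(1-\rho)B}.
\]
\end{Lem}
\begin{proof}
Fix $Z$ and $x$, and let $O_i=\ind{i\notin J}/(1-p_i)$. Then $\Delta_i=\Cov(T,O_i)$ and $\Var O_i\le\rho/(1-\rho)$. Assumption \ref{ass:bag} gives $\Cov(O_i,O_j)\le0$ for $i\ne j$. Since $\Delta_i\Delta_j+|\Delta_i\Delta_j|\ge0$,
\[
\Var\Big(\sum_i\Delta_iO_i\Big)+\Var\Big(\sum_i|\Delta_i|O_i\Big)\le\frac{2\rho}{1-\rho}\sum_i\Delta_i^2 .
\]
The first claim follows from $\sum_i\Delta_i^2=\Cov(T,\sum_i\Delta_iO_i)$, Cauchy--Schwarz and $\Var T\le1/4$.

For the second claim let $B<\infty$. The number $R$ of bags omitting $i$ is Binomial$(B,1-p_i)$. Given $Z$ and $R$, the mean squared error is at most $1/(4\max\{R,1\})\le1/(2(R+1))$. Finally $\E(R+1)^{-1}\le1/((B+1)(1-p_i))$.
\end{proof}

\begin{Lem}\label{lem:lap}
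There is an integer $d\le K\ell$ such that $\E(|\mathcal L\Cb(x)|-d^2)_+\le1/\nu$ for every $x$.
\end{Lem}
\begin{proof}
For a function $g$ of $Z$, let $g_A=\prod_{j\in A}(\mathrm{Id}-\E_j)\prod_{j\notin A}\E_j\,g$ be its Hoeffding components. They are orthogonal and sum to $g$. Take $g=\Cb(x)$. For a fixed seed, the component $T_A$ of $T(x)$ vanishes unless $A\subset J$. By Cauchy--Schwarz,
\[
g_A^2=\big(\E_\Theta[\ind{A\subset J}T_A]\big)^2\le\rho^{|A|}\,\E_\Theta T_A^2 .
\]
Since $\sum_A\E T_A^2\le1$, the sum $g_l=\sum_{|A|=l}g_A$ satisfies $\E g_l^2\le\rho^l$.

Consider the polynomial
\[
q(s)=\sum_ls^lg_l=\prod_{j=1}^N\big(s\,\mathrm{Id}+(1-s)\E_j\big)g .
\]
For $s\in[0,1]$ each factor is an averaging operator, so $0\le q(s)\le1$. Also $\mathcal Lg=\sum_llg_l=q'(1)$. The truncation $q_d$ of $q$ to degree $d$ satisfies $|q_d-1/2|\le1/2+\sum_{l>d}|g_l|$ on $[0,1]$. Markov's inequality for polynomials states that $\sup_{[0,1]}|p'|\le2d^2\sup_{[0,1]}|p|$ when $\deg p\le d$. Applying it to $q_d-1/2$,
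\[
|\mathcal Lg|\le d^2+\sum_{l>d}(2d^2+l)|g_l| .
\]
The last sum has expectation at most $3\sum_{l>d}l^2\rho^{l/2}$. This is at most $1/\nu$ for some $d\le K\ell$.
\end{proof}

\begin{Lem}\label{lem:energy}
For $u\ge1/\nu$, the quantities in \eqref{eq:cap} satisfy $\sum_j\E H_j\le K\ell^2u/b$.
\end{Lem}
\begin{proof}
For $y,y'>0$, Cauchy--Schwarz applied to $\int_{y'}^y x^{-1/2}dx$ gives $4(\sqrt y-\sqrt{y'})^2\le(y-y')(\log y-\log y')$. Since $\log\phi$ is non--decreasing and $b^{-1}$--Lipschitz,
\[
4b\big(\sqrt{\phi(s)}-\sqrt{\phi(s')}\big)^2\le(\phi(s)-\phi(s'))(s-s').
\]
Take $s=\Cb-\sigma$ and $s'=\Cb^{(j)}-\sigma^{(j)}$, and integrate:
\[
4bH_j\le Q\big[(w-w^{(j)})(\Cb-\Cb^{(j)})\big]-(\sigma-\sigma^{(j)})(Qw-Qw^{(j)}).
\]
The subtracted product is nonnegative. Indeed, if $\sigma>\sigma^{(j)}$, then $\sigma>0$ and $Qw=4u\ge Qw^{(j)}$. The other case is symmetric. We drop this product. Exchanging $Z_j$ and $Z_j'$ shows that
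\[
\E\,Q\big[(w-w^{(j)})(\Cb-\Cb^{(j)})\big]=2\E\,Q\big[w(\Cb-\Cb^{(j)})\big]=2\E\,Q\big[w(\Cb-\E_j\Cb)\big].
\]
Sum over $j$. Using $0\le w\le1$, $Qw\le4u$ and Lemma \ref{lem:lap},
\[
4b\sum_j\E H_j\le2\E\,Q[w\,\mathcal L\Cb]\le8d^2u+2/\nu\le K\ell^2u .\qedhere
\]
\end{proof}

\begin{Lem}\label{lem:prob}
In Theorem \ref{thm:dev}, let $b=h/\ell$ with $h\in\mathcal H$. Then $\Pr(|\widehat v-v|>hv+s_h)\le K\delta/\ell$.
\end{Lem}
\begin{proof}
Put $\eta=\delta/\ell^2\le1$, so that $\ell^3/\nu=\eta^2\zeta$. Using $\sqrt\zeta\le h^2$, the terms in Theorem \ref{thm:dev} satisfy
\[
\ell\sqrt{\frac u{\nu b}}=\eta\sqrt{hu\,s_h},\qquad
\frac u{b\sqrt\nu}\le\frac{\eta u\sqrt\zeta}{h}\le\eta hu,\qquad
\frac{\ell^2}{\nu b}+\frac1{\nu b^2}\le2\eta^2s_h .
\]
By Markov's inequality, for each $u\ge1/\nu$,
\[
\Pr\big(v\le u,\ |\widehat v-v|>(hu+s_h)/2\big)\le K\eta .
\]
Take a union bound over $u=2^l/\nu$, $l=0,\ldots,\lceil\log_2\nu\rceil$. The total probability is at most $K\delta/\ell$. The smallest such $u$ with $u\ge v$ satisfies $u\le2v+1/\nu$. Since $1/\nu\le s_h$, it follows that $(hu+s_h)/2\le hv+s_h$.
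\end{proof}

The last lemma uses a learner that thresholds the number of marked points in its bag. A construction of this kind shows tightness of the stability bound in \citet{SBW}.

\begin{Lem}\label{lem:plant}
Let $m=n$ and let $J$ be the set of indices in an ordinary bootstrap sample of size $N$. There is an absolute constant $c_1$ such that for every $I\subset P$ some function $\chi_I$ of $J$ satisfies
\[
\E[\chi_I\mid i\notin J]=\ind{i\in I}\quad(1\le i\le N),\qquad
|\chi_I|\le c_1\sqrt{|I|},\qquad |\E\chi_I|\le c_1\sqrt{|I|/n}.
\]
\end{Lem}
\begin{proof}
Put $\chi_\emptyset=0$, and suppose $k=|I|\ge1$. The indicators $\ind{i\notin J}$ are exchangeable with mean $q=(1-1/N)^N\in[1/4,1/2]$. They are negatively associated \citep{JP,DR}: non--decreasing functions of disjoint sets of them have nonpositive covariance, and Hoeffding's inequality applies to their sums.

Let $V=\sum_{i\in I}(\ind{i\notin J}-q)$. The sum of all $N$ indicators has nonnegative variance, so each pairwise covariance is at least $-q(1-q)/(N-1)$. As $k\le N/2$, this gives $\E V^2\ge kq(1-q)/2\ge3k/32$. Integrating $\Pr(|V|>x)\le2e^{-2x^2/k}$ gives $\E V^4\le k^2$. By H\"older's inequality,
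\[
\E|V|\ge(\E V^2)^{3/2}/(\E V^4)^{1/2}\ge\sqrt k/35 .
\]
Let $W=\operatorname{sign}V$. By symmetry, $\E[W\mid i\notin J]$ takes one value $e_1$ for $i\in I$ and one value $e_0$ for $i\notin I$. We have $kq(e_1-\E W)=\E[WV]=\E|V|$. Negative association gives $e_0\le\E W$. Hence $e_1-e_0\ge2/(35\sqrt k)$. The function $\chi_I=(W-e_0)/(e_1-e_0)$ has the required conditional means, and $|\chi_I|\le35\sqrt k$.

Finally apply Lemma \ref{lem:stab} with $\rho=3/4$ to $T=1/2+\chi_I/(70\sqrt k)$, keeping only the terms $i\in U$. This gives $n(\E\chi_I)^2\le\frac32\cdot70^2k$. So $c_1=86$ suffices.
\end{proof}

\end{document}
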